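# A Critical Load Ramp Rate for Battery-Assisted Generators in the More Electric Aircraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery connected through a bidirectional converter can relieve an aircraft generator of its overloads. The supervised adaptive control of Cavallo, Canciello and Russo does so after a transient in which the generator exceeds its rating. We ask how much of this excess any controller can remove in their third-order model, with well-separated bus voltages. The load may rise at a rate of at most $\rho$ watts per second. The controller must be causal and must not drain the battery at rated load. Let $E$ be the battery voltage and $L$ the inductance. If $\rho>\rho^*=E^2/(4L)$, overload is unavoidable. If the excess demand is at most one third of the maximum battery power, this threshold is exact: for $\rho\le\rho^*$, an explicit ideal sliding mode law that measures the load prevents all overload. Under the same restriction, the least overload has exact order $\exp(-2\pi/\sqrt{\rho/\rho^*-1})$ as $\rho\downarrow\rho^*$. For an overdamped battery filter we also bound the least overload at every rate, by closed forms that coincide as the source resistances vanish.

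## 1. Introduction

One promise of the More Electric Aircraft is a lighter generator. If the battery covers the peaks of demand, the generator need not be sized for them. The battery must also be recharged, so the current in the buck-boost converter unit (BBCU) between the two buses has to reverse when an overload begins.

Supervised controllers for this task were developed in [2] and [3]. In [3], Cavallo, Canciello and Russo combine two adaptive sliding mode laws, one for charging and one for limiting the generator current. To stay within estimated regions of attraction, their supervisor temporarily raises the current limit. This is a sufficient precaution for one design. It leaves open whether the circuit itself forces the generator above its rating.

Transient limits of boost converters have mostly been studied for steps and for second-order models. Time-optimal transfers are treated in [4], and controllers with a prescribed voltage deviation in [8]. A battery with voltage $E$ and resistance $R$ delivers at most $E^2/(4R)$ in steady state, and a series inductance makes its efficient constant-power operating point unstable; see [6] for a recent account.

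The closest result known to us is due to Olm, Ros-Oton and Seara [7]. If the battery capacitor is removed and the bus voltage is held constant, delivering a power $p(t)$ requires the current to solve the Abel equation $Lj\dot j=Ej-Rj^2-p(t)$. For a $C^1$, $T$-periodic $p$ that changes sign, Theorem 1 of [7] gives a periodic solution when $\max\dot p<E^2/(4(L+RT))$. Remark 4 there shows that the constant is sharp for $R=0$, because a node becomes a focus. The number $E^2/(4L)$ and this mechanism are therefore already present in [7]. However, that solution is unstable and is built from the whole load profile. Its nonexistence also does not exclude controllers that store energy in advance, deliver more than is demanded, or exploit the capacitors.

Here we treat the full model of [3] and all causal controllers that do not drain the battery at rated load. Let $P$ be the largest excess demand. Under the standing assumption (5) we prove the following.

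- Overload is unavoidable when the load can rise faster than $E^2/(4L)$. For $P\le E^2/(12R)$ it is avoidable at every rate up to and including this one. In that range, neither the resistances nor the capacitors shift the threshold (Theorem 1).
- In the same range, the least overload just above the threshold is determined up to constant factors (Theorem 2).
- For an overdamped battery filter, it is bounded on both sides at every rate (Theorem 3).

The slow passage behind Theorem 2 is the one that produces the Brunet–Derrida correction to the speed of a front with a cut-off [1].

Section 2 gives the model and the problem. Section 3 contains the results and their proofs. Section 4 evaluates the bounds for the converter of [3], and Section 5 concludes.

## 2. BBCU Model

In the notation of [3], put $j=-x_1$, $v=x_2$, $w=x_3$, $E=E_L$, $R=R_L$ and $g=1/R_D$. Thus $j$ is the inductor current, positive in discharge, and $v,w$ are the high and low bus voltages. The model is

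$$
L\dot j=w-uv,\qquad C_H\dot v=I_g-g(t)v+uj,\qquad C_L\dot w=y-j, \tag{1}
$$

where $I_g=(E_H-v)/R_H$ is the generator current and $y=(E-w)/R$ is the battery current. All circuit parameters are positive. We allow every measurable $u(t)\in[0,1]$, which covers binary switching and sliding modes. Put $\tau_H=R_HC_H$ and $\tau_L=RC_L$, so that $\tau_L\dot y=j-y$.

The generator rating $I_{OL}>0$ corresponds to the voltage $\bar v=E_H-R_HI_{OL}$. We describe the load by its *excess demand* $p=g\bar v^2-\bar vI_{OL}$, and write $g_p$ for the corresponding conductance. Rated load is $p=0$. A generator that carries an excess demand $m\ge0$ unaided settles at

$$
v=V_m:=\frac{E_H}{1+R_Hg_m},\qquad I_g=I_{OL}+\frac{mV_m}{\bar vE_H}. \tag{2}
$$

In particular $V_0=\bar v$. The power deficit of the bus is $Q(v,p)=g_pv^2-v(E_H-v)/R_H$. It increases with $v$ for $v>E_H/2$, and

$$
Q(V_m,p)=\nu_m(p-m),\qquad \nu_m=V_m^2/\bar v^2\le1. \tag{3}
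$$

The stored energies satisfy

$$
\frac{d}{dt}\frac{Lj^2}{2}=wj-uvj,\quad
\frac{d}{dt}\frac{C_Hv^2}{2}=uvj-Q,\quad
\frac{d}{dt}\frac{C_L(w-E)^2}{2}=(E-w)j-Ry^2. \tag{4}
$$

Let $I_c>0$ be the nominal charging current. Throughout, we assume

$$
0<P<\frac{E^2}{4R},\qquad \bar v>V_P>\max\{E_H/2,\;E+RI_c\}. \tag{5}
$$

So the battery can cover $P$ in steady state, and the two voltage levels are separated.

A load is *admissible* if $p:[0,\infty)\to[-\bar vI_{OL},P]$ is locally Lipschitz, $p(0)\le0$, and $\dot p\le\rho$ almost everywhere. It may fall at any rate.

A *controller* chooses an initial state and assigns to each admissible load a nonempty set of inputs $u$. It must have two properties.

1. **Causality.** If two loads agree on $[0,t]$, each input assigned to the first agrees on $[0,t]$ with some input assigned to the second.
2. **No drain at rated load.** For $p\equiv0$, every assigned trajectory has $\liminf_{T\to\infty}T^{-1}\int_0^Tj\,dt\le0$.

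Without the second property, one could avoid overloads by discharging the battery permanently.

A controller *guarantees the margin* $m\in[0,P]$ if $v(t)\ge V_m$ for all times, all admissible loads and all assigned inputs. By (2), $m$ measures the overload in watts, and $m=0$ means $I_g\le I_{OL}$. The *least overload* $m^*(\rho,P)$ is the infimum of the guaranteed margins. It is nondecreasing in $\rho$.

We write

$$
\rho^*=\frac{E^2}{4L},\qquad r=\frac{\rho}{\rho^*},\qquad \beta=\sqrt{r-1}\quad(r>1).
$$

## 3. BBCU Control and Its Limits

The letters $c,C$ denote positive constants that depend only on the circuit, $I_{OL}$ and $P$. We write $x_+=\max\{x,0\}$. Two facts about locally absolutely continuous functions are used repeatedly. If $F(0)\ge0$ and $\dot F\ge0$ a.e. on $\{F<0\}$, then $F\ge0$. Also, two such functions have equal derivatives a.e. on the set where they agree.

### 3.1 The BBCU at Rated Load

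We first show that a controller can prepare very little while it waits at rated load.

**Lemma 1 (Uniform boundedness).** *There is a constant $B$, depending only on the circuit, such that $|j|,|v|,|w|\le B$ for all inputs and loads, after a time that depends only on the circuit and the initial state.*

*Proof.* Let $U=\frac12(Lj^2+C_Hv^2+C_Lw^2)+\varepsilon LC_Ljw$. Apart from linear terms with constant coefficients, $\dot U$ equals

$$
-(g+1/R_H)v^2-w^2/R+\varepsilon\left[C_Lw(w-uv)-Lj^2-Ljw/R\right].
$$

For small $\varepsilon>0$, $U$ is positive definite and this form is negative definite, uniformly in $u\in[0,1]$ and $g\ge0$. Hence $\dot U\le-cU+C$. ∎

For a margin $m$, define

$$
\mathcal E=\tfrac12C_H(v^2-V_m^2),\qquad W=\tfrac12Lj^2+\mathcal E+\tfrac12C_L(w-E)^2 .
$$

By (4),

$$
\dot W=Ej-Ry^2-Q(v,p). \tag{6}
$$

**Lemma 2 (Limited preparation).** *Let a controller guarantee the margin $m$. Each of its trajectories for $p\equiv0$ has the following properties.*

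*(a) $\liminf_{t\to\infty}W(t)\le Cm$.*

*(b) For every $\eta>0$, there are arbitrarily late times at which $j\le\eta$ and $v\le\bar v+\eta$.*

*Proof.* Let $\langle\cdot\rangle$ denote limits of averages over $[0,T_n]$. Choose $T_n\to\infty$ so that $\langle j\rangle\le0$ and all the averages below converge. Averaging (6) gives

$$
R\langle y^2\rangle+\langle Q\rangle=E\langle j\rangle\le0. \tag{7}
$$

By (3), (5) and Lemma 1, at late times

$$
0\le c(v-V_m)\le Q(v,0)+\nu_mm\le C(v-V_m).
$$

Hence $\langle y^2\rangle$, $\langle v-V_m\rangle$, $\langle\mathcal E\rangle$ and $\langle|Q|\rangle$ are all at most $Cm$.

It remains to exclude large fast oscillations of $j$. From (1) and (4),

$$
\frac{d}{dt}\left(\tfrac13Lj^3+j\mathcal E\right)=wj^2+\mathcal E\,\dot j-jQ.
$$

At late times $|j|\le B$ and $|\dot j|\le2B/L$, so $\langle wj^2\rangle\le Cm$. Since $E=w+Ry$,

$$
E\langle j^2\rangle\le Cm+RB\langle y^2\rangle^{1/2}\langle j^2\rangle^{1/2}.
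$$

Thus $\langle j^2\rangle\le Cm$ and $\langle W\rangle\le Cm$, which proves (a).

Suppose that (b) fails. Then, from some time on, $j>\eta$ whenever $v\le\bar v+\eta$. The equation $C_H\dot v=-(g_0+1/R_H)(v-\bar v)+uj$ gives $\liminf v\ge\bar v$, and so $\liminf Q\ge0$. By (7), the set $\{v>\bar v+\eta\}$ has density zero along $T_n$. Hence $\langle j\rangle\ge\eta$, a contradiction. ∎

### 3.2 The Reserve Curve

In this subsection $R=0$ is also allowed. The smaller current that delivers a steady power $s$ is

$$
\ell(s)=\frac{2s}{E+\sqrt{E^2-4Rs}},\qquad (E-R\ell)\ell=s.
$$

A rising demand needs more current, because the inductor must be energised as well. For $\sigma>0$ and $0<q<E^2/(4R)$, define the *reserve curve* $J$ by solving backwards

$$
L\sigma J'=E-RJ-\frac sJ\quad(0<s\le q),\qquad J(q)=\ell(q). \tag{8}
$$

Wherever $J=\ell$ we have $J'=0<\ell'$, and $J'>0$ where $\ell<J<E/(2R)$. So the solution exists on $(0,q]$, and for $s<q$ it satisfies

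$$
\ell(s)<J(s)<\ell(q),\qquad 0<L\sigma J'<E-RJ. \tag{9}
$$

Let $J(0)\ge0$ be its limit at zero. This limit is continuous in $(E,R,\sigma,q)$, by continuous dependence away from zero and the slope bound in (9). It is nondecreasing in $q$, by (9) and because solutions do not cross.

Continue $J$ to $s<0$ by $L\sigma J'=E-RJ$. It reaches zero at $s=-M$, where

$$
M(\sigma,q)=L\sigma\int_0^{J(0)}\frac{di}{E-Ri}. \tag{10}
$$

The function $M$ is continuous, nondecreasing in $q$, and tends to zero with $q$. Hence the equation $m=M(\sigma,q-m)$ has a unique solution $\hat m(\sigma,q)\in[0,q)$, which is continuous in its arguments.

Finally, put $\Gamma(x)=\infty$ for $x\le1$, and

$$
\Gamma(x)=\frac4x\exp\frac{\pi-2\arctan\sqrt{x-1}}{\sqrt{x-1}}\quad(x>1),\qquad \Theta(x)=\frac1{1+\Gamma(x)}. \tag{11}
$$

The function $\Theta$ is continuous and nondecreasing. It vanishes for $x\le1$ and tends to $1$ at infinity.

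**Lemma 3 (Closed form).** *If $R=0$, then $M(\sigma,q)=q/\Gamma(4L\sigma/E^2)$. In general, with $E_q=E-R\ell(q)$,*

$$
\frac{q}{\Gamma(4L\sigma/E^2)}\le M(\sigma,q)\le\frac{q}{\Gamma(4L\sigma/E_q^2)}, \tag{12}
$$

$$
q\,\Theta(4L\sigma/E^2)\le\hat m(\sigma,q)\le q\,\Theta(4L\sigma/E_q^2). \tag{13}
$$

*Proof.* We use backward comparison. If $K>0$, $L\sigma K'\le E-RK-s/K$ and $K(q)\ge\ell(q)$, then $K\ge J$. Reversing the last two hypotheses gives $K\le J$.

Let $R=0$ and $x=4L\sigma/E^2$. If $x\le1$, comparison with $K=2s/E$ gives $J(0)=0$. If $x>1$, put $b=\sqrt{x-1}$ and $\omega=2L\sigma J/(Es)$. Then $s\omega'=-((\omega-1)^2+b^2)/\omega$, so

$$
\ln s+\tfrac12\ln\left((\omega-1)^2+b^2\right)+\frac1b\arctan\frac{\omega-1}{b}
$$

is constant. At $s=q$ we have $\omega=x/2$, and the value is $\ln(qx/2)+(2\arctan b-\pi/2)/b$. As $s\to0$, constancy forces $\omega\to\infty$, while $s\omega\to2M$. So the value is also $\ln(2M)+\pi/(2b)$. This proves the formula.

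For $R>0$ we have $E_q\le E-RJ\le E$ and $q/E\le\ell(q)=q/E_q$. Hence $J$ lies between the curves of the resistance-free batteries with voltages $E$ and $E_q$. With (10), this gives (12). Applying (12) with $q-\hat m$ in place of $q$, and using $E_{q-\hat m}\ge E_q$, gives (13). ∎

**Lemma 4 (Necessity of the reserve).** *Let $\mu,\varrho>0$, $0\le s_0\le q$ and $s(t)=\min\{s_0+\varrho t,q\}$. Put $f(z)=\max_{0\le i\le z}(E-Ri)i$. Suppose that $H\ge0$ is locally absolutely continuous on $[0,\infty)$ and that*

$$
\mu\dot H\le f\big(\sqrt{2H/L}\big)-s(t)\quad\text{a.e.}
$$

*Then $H(0)\ge\frac12LJ(s_0)^2$, where $J$ is the reserve curve for $(\mu\varrho,q)$.*

*Proof.* The nondecreasing function $\hat H=\frac12LJ(s(t))^2$ solves the corresponding equality. Suppose that $H(0)<\hat H(0)$. Then $\hat H>0$, so the right side is Lipschitz in $H$ near $\hat H$. By Gronwall's inequality, $H<\hat H$ at all times.

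Once $s=q$, we therefore have $\mu\dot H\le f(\sqrt{2H/L})-q<0$. This negative bound only decreases as $H$ decreases. So $H$ becomes negative, a contradiction. ∎

### 3.3 Sliding Control

The controller keeps the inductor current above a reserve $\phi(p)$. Fix $\kappa\in(0,1)$ and put $\tilde R=R/\kappa$. Let $\phi:[0,P]\to[0,E/(2\tilde R)]$ be nondecreasing, Lipschitz, and $C^1$ except at finitely many points, with $\phi(0)=0$. Extend it by

$$
\phi(p)=\max\left\{-I_c,\;\ell(p),\;\frac{Ep}{2L\rho}\right\}\qquad(p<0). \tag{14}
$$

Convexity of $\ell$ gives $\ell'(p)\le\ell(p)/p$ for $p<0$. Hence $0\le L\rho\phi'\le E/2$ there. Define

$$
\psi=\begin{cases}\max\{\phi(p),\kappa y\},&p\ge0,\\ \phi(p)+\kappa y_+,&p\le0,\end{cases}
\qquad
S=\min\big\{j-\psi,\;\max\{j,\;I_{OL}-I_g\}\big\}.
$$

The terms in $y$ hold the current up while $C_L$ recovers from an earlier discharge. The control law is

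$$
u=1\ \text{ if }S>0,\qquad u=0\ \text{ if }S<0,\qquad u\in[0,1]\ \text{ if }S=0, \tag{15}
$$

with initial state $(j,v,w)=(0,\bar v,E)$.

Since $S$ is continuous, the closed loop is an upper semicontinuous differential inclusion with nonempty compact convex values and linear growth. Its solutions exist from every state and continue for all time [5]. We assign to a load the inputs of all these solutions. This assignment is causal, and uniqueness is not needed.

**Lemma 5 (Guaranteed margin).** *Let $0\le m_0\le m\le P$ and $j_1\ge0$. Suppose that, on $[0,P]$ and wherever the derivatives exist,*

$$
\begin{aligned}
&\text{(C1)}\quad L\rho\phi'\le E-\tilde R\phi,\\
&\text{(C2)}\quad (E-\tilde R\phi)\phi\ge p-m_0,\\
&\text{(C3)}\quad (E-\tilde R\phi-L\rho\phi')\phi\ge p-m_0\quad\text{where }\phi>j_1,\\
&\text{(C4)}\quad Lj_1^2\le C_H(V_{m_0}^2-V_m^2).
\end{aligned}
$$

*Then (15) is a controller and guarantees the margin $m$. If the load is eventually a constant $p$, then $j\to\phi(p)$.*

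*Proof.* We work first on the maximal interval $[0,t^*)$ on which $v>E_H/2$ and $0<w<v$.

*Step 1: bounds on the currents.* Where $j<-I_c$ we have $j<\psi$, so $u=0$ and $\dot j>0$. Hence $j\ge-I_c$, and then $y\ge-I_c$.

Now consider times with $\max\{j,y\}>\phi(P)$. If $y\ge j$, then $\dot y\le0$. If $j>y$, then $j>\psi_+$, so $u=1$ and $\dot j<0$. Therefore

$$
-I_c\le j,y\le\phi(P),\qquad E/2\le w\le E+RI_c. \tag{16}
$$

*Step 2: $j\ge\psi$.* This holds initially. On $\{j<\psi\}$ we have $L\dot j=w$, so it suffices to show $L\dot\psi\le w$ there.

- If $p>0$ and $\psi=\phi(p)\ge\kappa y$, then $w\ge E-\tilde R\phi\ge L\dot\psi$ by (C1).
- If $p>0$ and $\psi=\kappa y>\phi(p)$, then $j<y$, so $\dot\psi<0$.
- If $p\le0$, then $j<y$ wherever $y>0$. Hence $y_+$ has nonpositive derivative, and $L\dot\psi\le E/2\le w$.

*Step 3: the voltage bound.* Let

$$
F=\tfrac12C_H(v^2-V_{m_0}^2)+\tfrac12L\min\{j_+,j_1\}^2 .
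$$

Then $F(0)\ge0$. On $\{F<0\}$ we have $v<V_{m_0}\le\bar v$. By (3) and (4), $\dot F\ge D-(p-m_0)_+$ a.e. on this set, where $D=wj$ if $0<j<j_1$ and $D=uvj$ otherwise.

If $j<0$ on this set, then $S<0$ and $u=0$. So $D\ge0$ in all cases, which settles $p\le m_0$.

Let $p>m_0$. Then $j\ge\phi(p)>0$ and $j\ge\kappa y$. By (16) and (C2),

$$
wj\ge(E-\tilde Rj)j\ge(E-\tilde R\phi)\phi\ge p-m_0 .
$$

Since $uv=w-L\dot j$, this settles the cases $j<j_1$ and $\dot j\le0$. We have $\dot j\le0$ a.e. on each of the sets $\{j>\psi\}$, $\{j=\kappa y\}$ and $\{j=j_1\}$. What remains is $j=\phi(p)>j_1$ with $\dot j>0$. There $\dot j\le\rho\phi'$ a.e., and (C3) gives $D\ge p-m_0$.

Hence $F\ge0$, and (C4) gives $v\ge V_m$. By (5) and (16), $t^*=\infty$.

*Step 4: convergence.* Let $p$ be eventually constant, and put $j^\infty=\limsup j$. Step 2 gives $\liminf j\ge\phi(p)$. Wherever $j>\psi_+$, we have $L\dot j\le E+RI_c-V_P<0$. Since $\limsup y\le j^\infty$,

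$$
j^\infty\le\limsup\psi_+\le\max\{\phi(p)_+,\;\kappa j^\infty_+\}.
$$

So $j^\infty\le\phi(p)_+$. This proves convergence for $p\ge0$, and in particular the no-drain property.

Let $p<0$ and $b=-\phi(p)>0$. Then $y_+\to0$ and $\psi\to-b$. Where $v<\bar v$ we have $uj\ge0$ and $Q\le p<0$, so eventually $v\ge\bar v$.

Fix $\eta\in(0,b)$ and consider late times with $j>-b+\eta$. If $v>\bar v$, then $u=1$. Almost everywhere on $\{v=\bar v\}$ we have $uvj=p$. Since $-b\ge\ell(p)$, this gives $uv\ge(E+Rb)b/(b-\eta)$, whereas $\limsup w\le E+Rb$. In both cases $\dot j$ is below a negative constant. Hence $j\to-b$. ∎

Taking $\phi=0$ on $[0,P]$ shows that the margin $P$ can always be guaranteed.

### 3.4 The Least Overload

**Theorem 1 (Critical rate).** *Assume (5).*

*(a) If $\rho>\rho^*$, then $m^*(\rho,P)>0$. Moreover, $m^*\ge ce^{-2\pi/\beta}$ for all sufficiently small $\beta>0$.*

*(b) If $P\le E^2/(12R)$ and $\rho\le\rho^*$, then $I_g\le I_{OL}$ is guaranteed by the law (15) with $\kappa=9/10$ and*

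$$
\phi(p)=\frac{2p}{E}(1-z-z^3),\qquad z=\frac{40Rp}{9E^2}\qquad(0\le p\le P). \tag{17}
$$

*Proof.* (a) By monotonicity in $\rho$, it suffices to treat small $\beta$. Let a controller guarantee $m$. We may assume $m\le\beta^3P$, since otherwise the bound already holds.

Fix $\eta>0$ and apply $p\equiv0$. By Lemmas 1 and 2(a), there is a time $t_a$, after which the bound $B$ holds, with $W(t_a)\le Cm+\eta$. Change the load after $t_a$ to $\min\{\rho(t-t_a),P\}$. By causality, the controller has a response to this load with the same past.

Since $\dot W\le C$, we still have $W\le Cm+\eta$ at time $t_a+m/\rho$. From then on, (3), (6) and $v\ge V_m$ give

$$
\dot W\le E\sqrt{2W/L}-\nu_m(p-m).
$$

Apply Lemmas 4 and 3 with resistance zero, $\mu=1$, $\varrho=\nu_m\rho$ and $q=\nu_m(P-m)$. Letting $\eta\to0$, we obtain

$$
Cm\ge\frac{E^2(P-m)^2}{2L\rho^2\,\Gamma(\nu_mr)^2}.
$$

Now $1-\nu_m\le C\beta^3$, so $\nu_mr>1$ and $(\nu_mr-1)^{-1/2}\le1/\beta+C$. By (11), $\Gamma(\nu_mr)\le Ce^{\pi/\beta}$, and the bound follows.

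(b) We have $z=4\tilde Rp/E^2\le10/27$ and $\phi=E\Phi(z)/(2\tilde R)$, where $\Phi=z-z^2-z^4$. Expansion gives

$$
(2-\Phi-\Phi')\Phi-z=z^4\left(2-4z-2z^2-4z^3-z^4\right). \tag{18}
$$

The bracket on the right and $\Phi'=1-2z-4z^3$ are decreasing. At $z=10/27$ they exceed $0.02$ and $0.05$, respectively. So on $[0,10/27]$ the expression (18) is nonnegative, $0<\Phi'\le1$ and $0\le\Phi<1$.

Since $L\rho\phi'\le E\Phi'/2$, conditions (C1)–(C4) hold with $m_0=m=j_1=0$. ∎

Above the threshold, the best controller can borrow the first part of the inductor energy from $C_H$. This attains the order of the lower bound.

**Theorem 2 (Onset of overload).** *Assume (5) and $P\le E^2/(12R)$. For all sufficiently small $\beta=\sqrt{\rho/\rho^*-1}>0$,*

$$
c\,e^{-2\pi/\beta}\le m^*(\rho,P)\le C\,e^{-2\pi/\beta}.
$$

*Proof.* Only the upper bound remains. Keep $\kappa$, $z$ and $\Phi$ from the last proof, and let $z_P$ correspond to $p=P$. Let $J$ be the reserve curve for $(\rho,P)$ with resistance $\tilde R$, and put $K(z)=2r\tilde RJ(p)/E$. Then

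$$
K'=2-\frac Kr-\frac{rz}K\ge2-K-\frac{rz}K,\qquad K(z_P)=r\left(1-\sqrt{1-z_P}\right).
$$

Put $h=\Phi/z=1-z-z^3\in(\frac12,1]$, $\omega=K/z$ and $\zeta=h-\omega$. By (18), $\Phi'\le2-\Phi-1/h$. Subtracting the two differential inequalities gives

$$
z\zeta'\le a(z)\zeta+\frac{\zeta^2/h^2+\beta^2}{\omega},\qquad a(z)=h^{-2}-1-z .
$$

Since $a(0)=0$, the function $A(z)=\exp(-\int_0^za(t)\,dt/t)$ is smooth and positive on $[0,z_P]$, with $A(0)=1$. For $\xi=A\zeta$ we obtain

$$
z\xi'\le\frac{\xi^2/(Ah^2)+A\beta^2}{\omega}. \tag{19}
$$

By (18), $(2-\Phi)\Phi>z$ for $z>0$, so $\Phi(z_P)>1-\sqrt{1-z_P}$. We can therefore fix $\xi_0\in(0,\frac14\min A]$ such that $\xi(z_P)\ge\xi_0$ for all small $\beta$. By (12), $J(0)>0$, so $\xi\to-\infty$ as $z\to0$. Choose $0<z_1<z_2\le z_P$ with $\xi(z_1)=-\xi_0$, $\xi(z_2)=\xi_0$ and $|\xi|\le\xi_0$ in between.

On this interval, $\omega=h-\xi/A\in[\frac14,\frac54]$ and $|\omega-(1-\xi)|\le Cz$. Thus (19) yields

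$$
\frac{(1-\xi)\,\xi'}{\xi^2+\beta^2}\le\frac1z+C .
$$

On integration, the odd term cancels:

$$
\frac\pi\beta-\frac2{\xi_0}\le\frac2\beta\arctan\frac{\xi_0}\beta\le\ln\frac1{z_1}+C .
$$

So $z_1\le Ce^{-\pi/\beta}$. Let $p_1$ correspond to $z_1$, and put $j_1=J(p_1)$. Since $\omega(z_1)\le\frac54$, we have $j_1\le Ce^{-\pi/\beta}$.

Take $\phi(p)=j_1p/p_1$ on $[0,p_1]$, $\phi=J$ on $[p_1,P]$, and $m_0=0$. On the second piece, (C1)–(C3) follow from (8) and (9). On the first piece, $L\rho\phi'=E\omega(z_1)/2\le5E/8$, which gives (C1) for small $\beta$. There (C2) holds at both ends, hence throughout by concavity, and (C3) is vacuous.

Finally, $\bar v^2-V_m^2\ge cm$ by (2). So (C4) holds with $m=Ce^{-2\pi/\beta}$, and Lemma 5 applies. ∎

For arbitrary rates and an overdamped battery filter, that is, $L\ge4R^2C_L$, define

$$
\mu=\tfrac12\left(1+\sqrt{1-4R^2C_L/L}\right),\qquad\theta=\mu\nu_P .
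$$

**Theorem 3 (Every rate).** *Assume (5), and let $E_P=E-R\ell(P)$. For every $\rho>0$,*

$$
m^*(\rho,P)\le\hat m(\rho,P)\le P\,\Theta\big(rE^2/E_P^2\big). \tag{20}
$$

*If also $L\ge4R^2C_L$, then*

$$
m^*(\rho,P)\ge\frac{\hat m(\mu\theta\rho,\theta P)}{\theta}-\rho\tau_H\ge P\,\Theta(\mu\theta r)-\rho\tau_H. \tag{21}
$$

*Consequently, with the other data fixed, $m^*\to\hat m(\rho,P)$ as $R_H,C_L\to0$, and $m^*\to P\,\Theta(r)$ as $R_H,R\to0$.*

*Proof.* The second inequalities in (20) and (21) follow from (13). The limits follow from the bounds by continuity.

*Upper bound.* Let $\hat m(\rho,P)<m<P$, so that $M(\rho,P-m)<m$. This remains true with $\tilde R$ in place of $R$ when $\kappa$ is close to $1$. Using that curve, put $\phi(p)=J(p-m)$ for $m-M\le p\le P$, and $\phi=0$ on $[0,m-M]$. Lemma 5 applies with $m_0=m$ and $j_1=0$.

*Lower bound.* Let a controller guarantee $m$. We may assume $m+\rho\tau_H<P$, since otherwise the claim is trivial.

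Put $N=\mu w+Rj$. Since $L\dot j\le w$ and $\mu(1-\mu)=R\tau_L/L$, we have $\tau_L\dot N\le\mu(E-N)$. Fix a small $\eta>0$ and put $E^\eta=E+\eta$. After a time independent of the load,

$$
\mu w\le E^\eta-Rj. \tag{22}
$$

Apply $p\equiv0$ up to a later time given by Lemma 2(b). Relabel this time as $0$, and continue with $p=\min\{\rho t,P\}$. Define comparison functions by

$$
\mu L\frac{dj^0}{dt}=E^\eta-Rj^0,\qquad C_H\frac{dv^0}{dt}=\frac{E_H-v^0}{R_H}-g_pv^0,
$$

with $j^0(0)=\eta$ and $v^0(0)=\bar v+\eta$. By (22), $j_+\le j^0$.

For $\tau_H\le t\le P/\rho$, the function $\hat v=V_{\rho(t-\tau_H)}$ satisfies

$$
C_H\frac{d\hat v}{dt}\ge-\frac{\rho\tau_H}{\bar v^2}\,\hat v=\frac{E_H-\hat v}{R_H}-g_p\hat v .
$$

Hence $v^0\le\hat v+\eta$ there. So, for small $\eta$, $v^0$ first reaches $V_m$ at a time $t_1$, and

$$
\limsup_{\eta\to0}t_1\le m/\rho+\tau_H. \tag{23}
$$

At $t_1$ the derivative of $v^0$ is nonpositive, so $p(t_1)\ge m$.

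Let $J$ be the reserve curve for $(\mu\theta\rho,\theta(P-m))$ with voltage $E^\eta$. We claim that $j^0(t_1)\ge J(0)$. Suppose not. Then $j^0<E^\eta/(2R)$ on $[0,t_1]$. By (4) and (22), the function $H=\frac12Lj_+^2+\mathcal E\ge0$ satisfies

$$
\mu\dot H\le(E^\eta-Rj_+)j_+-\mu Q(v,p). \tag{24}
$$

The same expression $H^0$, formed from $(j^0,v^0)$, satisfies the corresponding equality, and $H(0)\le H^0(0)$. Wherever $H>H^0$ in $[0,t_1]$, we have $v>v^0\ge V_m$, and so $\dot H\le\dot H^0$. Therefore

$$
H(t_1)\le H^0(t_1)=\tfrac12Lj^0(t_1)^2<\tfrac12LJ(0)^2 .
$$

But $\mu Q\ge\theta(p-m)$ for $t\ge t_1$. So (24) and Lemma 4, with $\varrho=\theta\rho$, give $H(t_1)\ge\frac12LJ(0)^2$. This contradiction proves the claim.

The claim gives $t_1\ge\mu L\int_\eta^{J(0)}di/(E^\eta-Ri)$. Let $\eta\to0$ and use (10) and (23). With $m'=\theta(m+\rho\tau_H)$,

$$
m'\ge M(\mu\theta\rho,\theta(P-m))\ge M(\mu\theta\rho,\theta P-m').
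$$

Hence $m'\ge\hat m(\mu\theta\rho,\theta P)$, which is (21). ∎

**Remark 1 (Steady states).** For $\rho\le2\rho^*$, the third term in (14) is inactive. Below rated load the battery is then charged at $I_c$, or with all the spare power if that is less, as in [3].

Above rated load, the law (17) draws more than the current $\ell(p)$ targeted in [3]. Some excess is necessary, at least for small $C_L$. Suppose that margin zero is guaranteed and that the load settles at $p\in(0,P)$. A further ramp may start at any time. So (24) and Lemma 4 give $\liminf H\ge\frac12LJ(\mu p)^2$, with $J$ the curve for $(\mu^2\rho,\mu P)$. By (9), this exceeds $\frac12L\ell(p)^2$ when $\mu$ is close enough to $1$. Convergence to $j=\ell(p)$, $I_g=I_{OL}$ is then impossible.

**Remark 2 (Unknown load).** The load need not be measured if an arbitrarily small extra margin is allowed. For $\lambda>0$, use the estimator

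$$
\hat g=\chi-\lambda C_H\ln v,\qquad\dot\chi=\lambda\left(\frac{I_g+uj}{v}-\hat g\right),\qquad\hat g(0)=g_0 .
$$

The associated excess demand obeys $d\hat p/dt=\lambda(p-\hat p)$. Hence $p-\hat p\le\rho/\lambda$, and $\hat p$ is itself admissible. Use $\hat p$ in $\psi$, and replace $V_{m_0}$ by $V_{m_0+\rho/\lambda}$ in (C4) and in $F$. The proof of Lemma 5 then goes through, because $Q\le(\hat p-m_0)_+$ on $\{F<0\}$. In Theorem 1(b) this gives the margin $\rho/\lambda$, for any $\lambda\ge\rho/P$.

**Remark 3 (Large excess demand).** Theorem 1(b) needs some restriction on $P$. For $\sigma=\rho^*$, put $z=4Rs/E^2$ and $\omega=EJ/(2s)$. Then (8) becomes

$$
z\,\frac{d\omega}{dz}=-\frac{(\omega-1)^2}{\omega}-z\omega .
$$

If $J(0)=0$, then $\omega\le2$ by (9). As $\omega$ is decreasing, the equation forces $\omega(0+)=1$, and hence $\omega\le e^{-z}$. The terminal value of $\omega$ exceeds $1/2$. So $\hat m(\rho^*,P)>0$ whenever $P\ge(\ln2)E^2/(4R)$. By Theorem 3, overload is then unavoidable at the rate $\rho^*$ if $R_H$ and $C_L$ are small.

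## 4. Numerical Estimate of the Overload

The converter of [3] has $E_H=270$ V, $E=28$ V, $R_H=R=0.1\ \Omega$, $L=10$ mH, $C_H=0.8$ mF, $C_L=0.4$ mF, $I_{OL}=16$ A and $I_c=10$ A. Its heaviest load, $15\ \Omega$, gives $P\approx508.2$ W, which is below $E^2/(12R)\approx653$ W. All three theorems apply, with

$$
\rho^*=19.6\ \text{kW/s},\qquad\mu\theta\approx0.9978,\qquad E^2/E_P^2\approx1.1554,\qquad\tau_H=80\ \mu\text{s}.
$$

Table 1 lists the results by the shortest time $P/\rho$ in which the load may pass from rated to maximal. The first row follows from Theorem 1. The others evaluate the closed forms in (20) and (21), rounded outwards.

| Rise time $P/\rho$ | Lower bound on $m^*$ | Upper bound on $m^*$ |
|---|---|---|
| 26 ms or more | 0 | 0 |
| 20 ms | 1 W | 13 W |
| 10 ms | 88 W | 122 W |
| 5 ms | 222 W | 258 W |
| 2 ms | 352 W | 389 W |

*Table 1. Least generator overload for an excess demand of 508 W.*

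The supervisor of [3] raises the current limit from 16 A to 17.5 A after a large load step. If the loads are ramped over at least 26 ms, the generator never needs to exceed 16 A. If they can rise within 2 ms, then by (2) every controller lets the generator current exceed 17.3 A for some admissible load. The current with no battery support at all is 17.88 A.

## 5. Conclusions

A battery converter that may not discharge at rated load cannot fully protect the generator against loads rising faster than $E^2/(4L)$. For excess demands up to one third of the maximum battery power, every rate up to this limit can be handled, and the overload just beyond it is exponentially small. With small source resistances, the generator must briefly carry about the fraction $\Theta(4L\rho/E^2)$ of the excess demand. For fast loads, a transient overload such as the one accepted in [3] is therefore imposed by the circuit.

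The lower bounds hold for arbitrary switching signals. The upper bounds assume ideal sliding and known circuit parameters, so they do not account for switching ripple or measurement noise. The exact critical rate of the full model for $P>E^2/(12R)$ is not determined here.
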